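\documentclass{llncs}
\usepackage{amsmath}

\newcommand{\E}{\mathbf{E}}
\newcommand{\mech}[2]{\par\medskip\noindent
  \fbox{\parbox{0.97\textwidth}{\begin{center}\textbf{#1}\end{center}#2}}
  \par\medskip}

\begin{document}

\title{Two Short Proofs for Cost Sharing\\ with Release Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Guo, Yang and Babar studied how to share the cost of security information when
agents who do not pay receive it late. They showed that a random partition
mechanism is $4$-competitive in maximum delay against a benchmark, provided
that no valuation exceeds the cost and some agent does not pay under the
benchmark. They also showed that no strategy-proof, individually rational and
budget balanced mechanism dominates this benchmark. We give short,
self-contained proofs of both theorems. The ratio follows from one line of
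algebra and the variance of a sum of random signs, with no binomial estimates
or numerical verification. Undominance follows by comparing three type
profiles.
\keywords{Mechanism design \and Cost sharing \and Competitive analysis.}
\end{abstract}

\section{Introduction}

Information about a software vulnerability, or bug, may be too expensive for
one organization, but once bought it can be copied at no cost. A non-profit
broker would like to pool its members' money and then protect all of them.
To give the members a reason to pay, it must make free riders wait. The design
problem is to keep this wait short.

Guo, Yang and Babar~\cite{GYB} proposed a benchmark for this problem, called
\textsc{CSOD}, and a randomized mechanism, called \textsc{GCSOD}. Their main
theorem says that \textsc{GCSOD} is $4$-competitive against \textsc{CSOD} in
maximum delay, on profiles where no valuation exceeds the cost and
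\textsc{CSOD} leaves at least one free rider. A companion theorem justifies the
benchmark: it is undominated among strategy-proof, individually rational and
budget balanced mechanisms. We reprove both theorems from the definitions.

The competitive ratio comes down to showing that $k/\max\{1,m\}$ has mean at
most $4$, where $m$ is the size of the smaller side when $k$ agents are split
by fair coins. In~\cite{GYB}, this mean is written as a binomial sum and
estimated for even $k\ge 50$. The odd case is omitted as similar, and the
cases $k<50$ are checked numerically. We instead observe that every split
satisfies
\[
  \frac{k}{\max\{1,m\}}\le 2+2\,\frac{s^2+1}{k+1},
\]
where $s$ is the difference between the two sides. Since $\E[s^2]=k$, the
right-hand side has mean exactly $4$ for every $k$.

The undominance proof in~\cite{GYB} reconstructs the allocations and payments
of a supposed dominating mechanism on all type profiles. We show that, with
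two or more agents, three profiles already give a contradiction.

\section{Related Research}

The model, the mechanisms and the theorems below are due to Guo, Yang and
Babar~\cite{GYB}. We keep their reduction of the competitive ratio to the
quantity $k/\max\{1,m\}$, and include its short proof. Starting from a profile
of equal shares, raising types, and testing a deviation to $0$ are also ideas
from their paper. Our contributions are the inequality above and a choice of
profiles that makes the reconstruction unnecessary.

Equal sharing among the largest willing group is Moulin's serial cost sharing
mechanism~\cite{Moulin}. Fiat et al.~\cite{FGHK} combined cost sharing with a
random partition in their $4$-competitive auction for digital goods. Their
analysis uses $\E[m]\ge k/4$ for $k\ge2$. Delays call for an upper bound on the
mean of a reciprocal, so that estimate does not suffice here. Bounding a mean
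by a quadratic majorant, as we do, is the classical device behind Chebyshev's
inequality.

Wang and Guo~\cite{WG} later studied release delays under a known prior.
Guo et al.~\cite{GGWYB} present the prior-based and prior-free results
together, with types restricted to $[0,1]$; Remark~\ref{rem:bounded} covers
that type space. We know of no earlier simplification of the two proofs. Our
comparisons are with~\cite{GYB}, as we have not examined the corresponding
proofs in~\cite{GGWYB}.

\section{Model Description}

A bug costs $1$ and is useful during the time interval $[0,1]$. Each of $n$
agents has a private type $v_i\ge0$. Given the reported profile, a mechanism
decides whether the bug is sold, and gives agent $i$ a release time
$t_i\in[0,1]$ and a payment $p_i$. Her utility is $u_i=(1-t_i)v_i-p_i$. We call
a mechanism \emph{feasible} if it has the following properties.

\begin{itemize}
  \item Strategy-proofness: no agent can raise her expected utility by
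    misreporting, whatever the others report.
  \item Individual rationality: a truthful agent has nonnegative expected
    utility, whatever the others report.
  \item Ex post budget balance: in every outcome, either the bug is sold and
    $\sum_i p_i=1$, or it is not sold and $t_i=1$, $p_i=0$ for all $i$.
\end{itemize}

All expectations are over the mechanism's own coins. Budget balance implies
that every outcome satisfies
\begin{equation}\label{eq:surplus}
  \sum_i u_i\le\max\Bigl\{0,\ \sum_i v_i-1\Bigr\}.
\end{equation}

The two objectives are
\[
  \textsc{Max-Delay}=\E\bigl[\max_i t_i\bigr],\qquad
  \textsc{Sum-Delay}=\E\Bigl[\sum_i t_i\Bigr].
\]
For randomized mechanisms, one may also read \textsc{Max-Delay} as
$\max_i\E[t_i]$. All our proofs hold under both readings.

\section{Prior-Free Settings}

\begin{definition}
A mechanism is \textsc{Max-Delay-Undominated} if no feasible mechanism has a
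\textsc{Max-Delay} that is at least as small on every profile and strictly
smaller on some profile. \textsc{Sum-Delay-Undominated} is defined in the same
way.\footnote{In~\cite{GYB}, budget balance is a standing constraint of the
model and is used in the undominance proof. Without it, one could give the bug
away at time $0$. That paper also ranks a sale with maximum delay $1$ above no
sale. Our proofs hold with or without this convention.}
\end{definition}

Both mechanisms under study are built from the following procedure, which
takes a group $G$ of agents and a deadline $d\in(0,1]$.

\mech{Cost Sharing with Deadline (CSD)}{
\begin{itemize}
  \item The procedure \emph{succeeds} if, for some $k\ge1$, at least $k$
    members of $G$ have type at least $1/(kd)$.
  \item In that case, take the largest such $k$. The $k$ members with the
    highest types pay $1/k$ each and are served at time $0$.
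  \item All other members, or all members if the procedure fails, are served
    at time $d$ for free.
\end{itemize}}

\begin{definition}
The \textbf{optimal deadline} $D(G)$ is the smallest $d\in(0,1]$ at which
\textsc{CSD} succeeds on $G$. If there is none, then $D(G)=1$. We write $D^*$
for the optimal deadline of the group of all agents.
\end{definition}

\mech{Cost Sharing with Optimal Deadline (CSOD)}{
\begin{itemize}
  \item Run \textsc{CSD} on all agents with deadline $D^*$. The bug is sold if
    this run succeeds.
\end{itemize}}

\begin{example}
On the profile $(1/2,1/2)$, we have $D^*=1$, and both agents pay $1/2$ and are
served at once. On $(2,1/2)$, we have $D^*=1/2$, and agent $1$ pays the whole
cost. She would rather report $1/2$, so \textsc{CSOD} is not strategy-proof.
The next proof shows that a similar conflict arises in any mechanism whose
delays are this short.
\end{example}

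\begin{theorem}[Guo, Yang and Babar]\label{th:undominated}
\textsc{CSOD} is \textsc{Max-Delay-Undominated} and
\textsc{Sum-Delay-Undominated}.
\end{theorem}

\begin{proof}
If $n=1$, then \textsc{CSOD} has no delay when $v_1\ge1$, and no feasible
mechanism can sell when $v_1<1$. So let $n\ge2$, fix either objective, and
suppose that a feasible mechanism $M$ is never worse than \textsc{CSOD}.
Consider the profiles
\[
  a=\bigl(\tfrac1n,\tfrac1n,\dots,\tfrac1n\bigr),\qquad
  b=\bigl(n,\tfrac1n,\dots,\tfrac1n\bigr),\qquad
  c=\bigl(n,0,\tfrac1n,\dots,\tfrac1n\bigr).
\]

On $a$, \textsc{CSOD} serves everyone at time $0$, so $M$ does too. By
individual rationality, agent $1$'s expected payment is at most $1/n$.

On $b$, agent $1$ could report $1/n$, so her expected utility under $M$ is at
least $n-1/n$. By~\eqref{eq:surplus}, all utilities together are at most
$n-1/n$. Individual rationality then leaves agent $2$ with expected utility $0$.

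On $c$, \textsc{CSOD} serves agent $1$ at time $0$ and everyone else by time
$1/n$, so both of its objectives are below $1$. Hence $\E[t_2]<1$ under $M$,
while $\E[p_2]\le0$ by individual rationality. So on $b$, agent $2$ obtains
positive expected utility by reporting $0$. This contradicts
strategy-proofness.
\qed
\end{proof}

We turn to the randomized mechanism of~\cite{GYB}, in which an agent has no
influence on her own deadline.

\mech{Group-Based Cost Sharing with Optimal Deadline (GCSOD)}{
\begin{itemize}
  \item Split the agents into groups $L$ and $R$ by independent fair coins.
  \item Run \textsc{CSD} on $L$ with deadline $D(R)$, and on $R$ with deadline
    $D(L)$. The bug is sold if a run succeeds.
  \item If both runs would succeed, break the tie in favour of $L$.
\end{itemize}}

We use only that every agent is served by time $\max\{D(L),D(R)\}$, so the
details of the tie-breaking do not matter.

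\begin{definition}
Mechanism $A$ is \textsc{$\alpha$-Max-Delay-Competitive} against mechanism $B$
on a set of profiles if, on each of them, the \textsc{Max-Delay} of $A$ is at
most $\alpha$ times that of $B$. \textsc{$\alpha$-Sum-Delay-Competitive} is
defined in the same way.
\end{definition}

\begin{theorem}[Guo, Yang and Babar]\label{th:four}
\textsc{GCSOD} is \textsc{$4$-Max-Delay-Competitive} against \textsc{CSOD} on
the profiles where
\begin{itemize}
  \item $v_i\le1$ for every $i$, and
  \item at least one agent does not pay under \textsc{CSOD}.
\end{itemize}
\end{theorem}

\begin{proof}
By the second assumption, the \textsc{Max-Delay} of \textsc{CSOD} is $D^*$. If
\textsc{CSOD} does not sell, then $D^*=1$ and there is nothing to prove.
Otherwise it has $k\ge1$ \emph{payers}, each of type at least $1/(kD^*)$. The
first assumption gives $kD^*\ge1$.

A group $G$ that contains $j$ of these payers satisfies
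\begin{equation}\label{eq:group}
  D(G)\le\frac{kD^*}{\max\{1,j\}}.
\end{equation}
This is clear if the right-hand side is at least $1$. If it is below $1$, then
$j\ge1$, and the $j$ payers make \textsc{CSD} succeed at the deadline $kD^*/j$.

Suppose the coins put $m$ payers in one group and $m+s$ in the other, where
$s\ge0$ and $k=2m+s$. By~\eqref{eq:group}, every agent is served by time
$\rho D^*$, where
\[
  \rho=\frac{k}{\max\{1,m\}}=\frac{2m+s}{\max\{1,m\}}.
\]
These two expressions give $m\rho\le k$ and $\rho\le s+2$, respectively.
Therefore
\begin{equation}\label{eq:key}
  (k+1)\rho=2m\rho+(s+1)\rho\le 2k+(s+1)(s+2)\le 2k+2s^2+4.
\end{equation}
The last step is the inequality $(s-1)(s-2)\ge0$, which holds for every
integer $s$.

Finally, $s$ is the absolute value of a sum of $k$ independent uniform signs,
so $\E[s^2]=k$. Taking expectations in~\eqref{eq:key} gives
$(k+1)\E[\rho]\le4k+4$, that is, $\E[\rho]\le4$.
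\qed
\end{proof}

The guarantee for total delay follows as in~\cite{GYB}.

\begin{corollary}
\textsc{GCSOD} is \textsc{$8$-Sum-Delay-Competitive} against \textsc{CSOD} on
the profiles where $v_i\le1$ for every $i$ and at most half of the agents pay
under \textsc{CSOD}.
\end{corollary}

\begin{proof}
The \textsc{Sum-Delay} of \textsc{CSOD} is at least $nD^*/2$. By
Theorem~\ref{th:four}, that of \textsc{GCSOD} is at most $4nD^*$.
\qed
\end{proof}

This completes the proofs for the model of~\cite{GYB}. We add a variant for
the type space of~\cite{GGWYB}, in which the profiles $b$ and $c$ are not
available.

\begin{remark}\label{rem:bounded}
Theorem~\ref{th:undominated} also holds when all types and reports lie in
$[0,1]$. The case $n=1$ is unchanged. Let $n\ge2$, and let $M$ be feasible and
never worse than \textsc{CSOD}. Times, payments and utilities below are
expected values.

On $[1/n,1]^n$, every agent has $t_i=0$ and $p_i=1/n$ under $M$. As
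in~\cite{GYB}, this follows by induction on the number of types above $1/n$.
On $a$, all times are $0$, and the payments are at most $1/n$ and sum to $1$.
On any other such profile, $u_i\ge v_i-1/n$ for all $i$: use individual
rationality if $v_i=1/n$, and the report $1/n$ otherwise. These bounds sum to
$\sum_i v_i-1>0$, so they and~\eqref{eq:surplus} are all tight. This forces
$t_i=0$ and $p_i=1/n$.

If $n\ge3$, agent $n$ thus has utility $0$ on $(1,\dots,1,1/n)$. On
$(1,\dots,1,0)$, both objectives of \textsc{CSOD} equal $1/(n-1)<1$. As before,
she gains by reporting $0$, a contradiction.

If $n=2$, \textsc{CSOD} has no delay on $[1/2,1]^2$, so by symmetry we may
assume $v_2<1/2$. Had agent $2$'s type been $1/2$, her utility would be $0$, by
the induction if $v_1\ge1/2$ and by~\eqref{eq:surplus} otherwise. Hence
$t_2=1$ on $(v_1,v_2)$, or that type would gain by reporting $v_2$. A sale then
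yields total utility at most $v_1-1$, so $M$ can sell only if $v_1=1$. In that
case \textsc{CSOD} also sells, with release times $(0,1)$. So $M$ is never
strictly better.
\end{remark}

\section{Conclusions and Future Work}

The two prior-free theorems of~\cite{GYB} need only elementary arguments.
Undominance rests on two possible misreports and a bound on total utility.
The ratio $4$, for valuations at most the cost and at least one free rider
under \textsc{CSOD}, rests on~\eqref{eq:key}. The coins enter only through
$\E[s^2]=k$, so the same guarantee holds when they are fair and merely pairwise
independent.

We have not tried to lower the constant. It would be interesting to determine
the best ratio against \textsc{CSOD} that any feasible mechanism can achieve
under the same two assumptions.

\end{document}
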